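# Sealed UCB: Unbiased Offline Evaluation at Optimal Regret for Bandits with Bounded Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$-armed bandits with rewards in $[0,1]$ whose logs are later used to evaluate other policies. Maillard sampling and its relatives support this use by logging action probabilities. We show that inverse propensity weighting is inconsistent under every anytime algorithm with logarithmic regret. We then give an anytime algorithm, Sealed UCB, that logs a different weight. At every horizon, its weighted averages are exactly unbiased, even conditionally on the whole action sequence. Their variance exceeds that of a non-adaptive experiment with the same allocation by an expected fraction of at most $\varepsilon$. For every $\varepsilon\in(0,1]$, the algorithm attains the exact asymptotically optimal regret for bounded rewards. Its worst-case regret is $O(\sqrt{KT/\varepsilon})$, and we prove a matching lower bound.

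## 1 Introduction

In a stochastic multi-armed bandit, a learner picks an arm $I_t\in[K]$ in each round $t$ and collects a reward $y_t\sim\nu_{I_t}$. We take each $\nu_a$ to be an arbitrary distribution on $[0,1]$, with mean $\mu_a$. Writing $\mu^*=\max_a\mu_a$, the regret is $\mathrm{Reg}(T)=T\mu^*-\mathbb E\sum_{t\le T}y_t$.

A deployed bandit also leaves a log, which analysts use to assess policies and metrics that were not specified in advance. Sample means computed from this log are biased, because the number of pulls of an arm depends on its rewards [12, 13, 14]. A popular remedy is to randomize, record the action probabilities $p_{t,a}$, and apply inverse propensity weighting (IPW) or a doubly robust (DR) estimator. With this aim, Qin, Jun and Zhang [1] analyzed Kullback–Leibler Maillard sampling (KL-MS), whose probabilities have a closed form. They asked for algorithms that are amenable to off-policy evaluation and asymptotically optimal for all bounded rewards.

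Computable probabilities are only a means to this end. Ideally, the analyst would have what a non-adaptive experiment provides: estimates with no bias and with variance $\sigma^2/N$ from $N$ pulls. Sample splitting comes close by hiding all but a fraction of about $\varepsilon$ of the rewards from the learner, but it multiplies the logarithmic regret by about $1/\varepsilon$. An asymptotically optimal learner has no samples to spare. Can the same samples serve both the learner and the analyst in full?

**Our contributions.** We show that they can, and we determine the worst-case price.

- **Evaluation.** We give explicit weights that make the log exactly unbiased for every statistic of every arm, conditionally on all actions. The expected excess variance is a fraction at most $\varepsilon$, uniformly over instances and horizons (Theorem 1).
- **Regret.** Sealed UCB produces such a log and is asymptotically optimal for all bounded rewards, with a constant that does not depend on $\varepsilon$. Its worst-case regret is at most $24\sqrt{KT/\varepsilon}$ (Theorem 2, Corollary 3).
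- **Tightness.** Every algorithm with this evaluation guarantee has worst-case regret $\Omega(T\wedge\sqrt{KT/\varepsilon})$ (Theorem 4). If the variance bound must hold almost surely, the full cost of sample splitting is unavoidable (Theorem 5).
- **Propensity weighting fails.** IPW is inconsistent for every anytime algorithm with logarithmic regret, including KL-MS (Theorem 6).

| Algorithm and estimator | Asymptotic regret | Minimax ratio | Evaluation |
|---|---|---|---|
| KL-MS [1], IPW | optimal for Bernoulli | $\sqrt{\ln K}$ | inconsistent |
| KL-UCB-switch [10], sample mean | optimal | $1$ | biased in general |
| KL-UCB-switch, sample splitting | $(1+1/\varepsilon)\times$ optimal | $\varepsilon^{-1/2}$ | unbiased, $\varepsilon$-efficient |
| Sealed UCB (this paper) | optimal | $\varepsilon^{-1/2}$ (tight) | unbiased, $\varepsilon$-efficient |

*Table 1: Guarantees for rewards in $[0,1]$. The criteria are defined in Section 2. The third row takes $1/\varepsilon$ to be an integer.*

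## 2 Preliminaries

Let $K\ge2$. Successive pulls of arm $a$ return i.i.d. *records* with law $P_a$, independently across arms. A record contains the reward. It may also contain covariates and secondary outcomes that the learner does not use.

The analyst wants to estimate $P_af=\mathbb E_{Z\sim P_a}f(Z)$ for a function $f$ that the learner does not know. For example, a target policy $\pi$ that depends on an i.i.d. covariate $X$ has value $\sum_aP_af_a$, where $f_a=\pi(a\mid X)\,y$.

Let $N_{t,a}$ count the pulls of $a$ in the first $t$ rounds, and let $\mathbf I_T=(I_1,\dots,I_T)$. Arm 1 is optimal, $\Delta_a=\mu^*-\mu_a$, and $\Delta_{\min}$ is the smallest positive gap. We write $\mathsf{kl}$ for the binary KL divergence, $x_+=\max(x,0)$, and $\ln_+x=(\ln x)_+$. The symbol $\lesssim$ hides universal constants. An algorithm is *anytime* if it does not depend on $T$.

Let $\mathrm{KL}_{\inf}(\nu,u)$ be the infimum of $\mathrm{KL}(\nu,\nu')$ over laws $\nu'$ on $[0,1]$ with mean above $u$. It is $+\infty$ at $u=1$. For $u\in[0,1)$, the duality formula of Honda and Takemura [5] (see also [10]) states that
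$$
\mathrm{KL}_{\inf}(\nu,u)=\sup_{0\le\lambda<1}\mathbb E_{y\sim\nu}\,\phi_{\lambda,u}(y),\qquad \phi_{\lambda,u}(y)=\ln\Big(1-\lambda+\lambda\frac{1-y}{1-u}\Big).\tag{1}
$$
The function $\phi_{\lambda,u}(y)$ is nonincreasing in $y$ and nondecreasing in $u$.

**Asymptotic optimality.** An algorithm is *uniformly good* if its regret is $o(T^\alpha)$ for all $\alpha>0$ on every instance. Such an algorithm satisfies $\liminf_T\mathrm{Reg}(T)/\ln T\ge\sum_{a:\Delta_a>0}\Delta_a/\mathrm{KL}_{\inf}(\nu_a,\mu^*)$ [7, 8]. It is asymptotically optimal if the ratio converges to this value on every instance.

**Minimax ratio.** This is the order of the worst-case regret divided by $\sqrt{KT}$.

**Conditional unbiasedness.** An estimator $\hat f$ of $P_af$ may use the entire log, including the algorithm's random draws. It is conditionally unbiased if $\mathbb E[\hat f\mid\mathbf I_T]=P_af$ on every instance. This implies ordinary unbiasedness. It also removes selection bias when the arm to be evaluated is chosen by looking at the actions, for example the most pulled arm.

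**Efficiency.** For $0<\mathrm{Var}_{P_a}(f)<\infty$, the *variance inflation* of $\hat f$ is
$$
\mathrm{VI}=\frac{N_{T,a}\,\mathrm{Var}(\hat f\mid\mathbf I_T)}{\mathrm{Var}_{P_a}(f)}.
$$
The sample mean in a non-adaptive experiment has $\mathrm{VI}=1$. A conditionally unbiased estimator is *$\varepsilon$-efficient* if $\mathbb E(\mathrm{VI}-1)_+\le\varepsilon$ on every instance. In that case $\sqrt{N_{T,a}}(\hat f-P_af)$ has mean zero and variance at most $(1+\varepsilon)\mathrm{Var}_{P_a}(f)$. A conditionally unbiased estimator is *surely $\varepsilon$-efficient* if $\mathrm{VI}\le1+\varepsilon$ almost surely on every instance.

## 3 Related Work

**Bandits with bounded rewards.** The minimum empirical divergence algorithm [4] and Maillard sampling [1, 2, 3] have computable action probabilities. Baudry, Suzuki and Honda [6] proved the former asymptotically optimal for bounded rewards. KL-UCB-switch [10] combines a $\mathrm{KL}_{\inf}$ index with MOSS [9] and is both asymptotically and minimax optimal. Our index borrows this pairing, and our worst-case analysis follows the MOSS argument.

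**Estimation from bandit logs.** Xu, Qin and Liu [12] remove bias by sample splitting. Bowden and Trippa [15] obtain unconditionally unbiased estimates by Rao–Blackwellization. Decorrelation [16] and adaptive weighting [17] give asymptotically normal estimates, as does the stability of UCB's pull counts [18]. These three approaches do not give exact unbiasedness.

Simchi-Levi and Wang [19] trade regret against estimation error, which is governed by how many samples each arm receives. We ask how much of the information in those samples is usable without bias.

**Conditional inference.** Rao–Blackwellizing an untouched sample to remove selection bias is due to Cohen and Sackrowitz [20]. Fithian, Sun and Taylor [21] identified the Fisher information left after selection, which underlies our lower bounds. Tian and Taylor [22] showed that randomizing the selection increases it. Nie et al. [13] applied randomization and conditional likelihood to bandits. Chen and Andrews [23] showed that, without restrictions on the design, conditional inference in batched experiments can use only the last batch.

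**Privacy and replicability.** Neel and Roth [24] use differential privacy to make the bias small. Replicable bandits [25] make the actions insensitive to the sample, and Komiyama et al. [26] showed that this need not change the order of the leading logarithmic term. One-sided negative binomial noise has been used for private counting [27].

To our knowledge, no earlier method combines exact conditional unbiasedness, nearly full efficiency and the optimal regret constant, even for two Bernoulli arms.

## 4 Main Result

**Sealing the rewards.** Fix $M\in\{2,3,\dots\}\cup\{\infty\}$ and $\eta\in(0,1/8]$. The $j$-th pull of an arm is *open* if $M$ divides $j$, and *sealed* otherwise. When $M=\infty$, all pulls are sealed. The learner sees open rewards immediately and sees sealed rewards only through reports.

The pulls of each arm are grouped, in order, into batches $k=1,2,\dots$ of size $n_k$, where
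$$
n_k=\lceil e^{\sqrt k}\rceil,\qquad s_k=n_1+\dots+n_k,\qquad q_k=\frac{\eta}{k^2\sqrt{(k+1)n_k}}.
$$
When an arm completes batch $k$, its $n\ge1$ sealed pulls in that batch are processed as follows.

> **Algorithm 1: closing batch $k$**
>
> 1. Round each sealed reward independently to a neighbouring point $x_j$ of the grid $\{0,1/k,\dots,1\}$, preserving its mean. Let $H_c=\#\{j:x_j=c\}$.
> 2. Draw $J$ uniformly from $[n]$. For each grid point $c$, independently draw $\xi_c$ from $g(r)=\binom{r+2}{2}q_k^3(1-q_k)^r$, $r=0,1,\dots$. Set $r_c=\xi_c+\mathbf 1\{x_J=c\}$.
> 3. Give the learner the report $R=(H_c-r_c)_c$.
> 4. Log the weights $w_j=\rho_j/\bar\rho$, where $\rho_j=r_{x_j}/(r_{x_j}+2)$ and $\bar\rho=\frac1n\sum_j\rho_j$.

Here $\bar\rho>0$ because $r_{x_J}\ge1$. Open pulls get weight 0, and sealed pulls in an unfinished batch get weight 1. With $Z_t$ and $w_t$ denoting the record and weight of round $t$, the estimator is
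$$
\hat f_{T,a}=\frac{1}{N_{T,a}-\lfloor N_{T,a}/M\rfloor}\sum_{t\le T:\,I_t=a}w_t\,f(Z_t).\tag{2}
$$
It is a convex combination of observed values, and the weights do not depend on $f$.

A *sealed rule* first pulls each arm once. It then chooses arms using only past actions, open rewards, reports and independent randomness.

**The Sealed UCB algorithm.** From each completed batch, the learner forms $n_k$ *proxy rewards*. They consist of the open rewards, $(R_c)_+$ copies of each grid point $c$, and as many ones as are needed to fill the batch. Let $\tilde F_{a,k}$ be the empirical law of the $s_k$ proxies from the first $k$ batches of arm $a$.

> **Algorithm 2: Sealed UCB**
>
> Pull each arm once. In round $t>K$, for an arm $a$ with $k$ completed batches and $m$ open rewards of average $\bar y_{a,m}$, compute
> $$U_{t,a}=\sup\big\{u\in[0,1):\ s_k\,\mathrm{KL}_{\inf}(\tilde F_{a,k},u)\le\beta(t,k)\big\},\qquad \beta(t,k)=\ln(t\ln^2t)+3\ln(1+s_k),$$
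> $$O_{t,a}=\bar y_{a,m}+\sqrt{\tfrac2m\ln_+\tfrac{t}{MKm}}.$$
> Set $U_{t,a}=1$ if $k=0$, and $O_{t,a}=\infty$ if $m=0$. Pull an arm maximizing $B_{t,a}=U_{t,a}\wedge O_{t,a}$, breaking ties by a fixed order.

### 4.1 Main Theorems

**Theorem 1 (Evaluation).** *Consider any sealed rule, any instance, any $T\ge K$, any arm $a$, and any $f$ with $0<\mathrm{Var}_{P_a}(f)<\infty$.*

*(a) $\mathbb E[\hat f_{T,a}\mid\mathbf I_T]=P_af$. Estimates for different arms are uncorrelated given $\mathbf I_T$.*

*(b) $\mathbb E(\mathrm{VI}-1)_+\le\frac1{M-1}+40\eta$.*

*(c) The joint law of the infinite action sequence and the arms' sequences of sealed records is within total variation distance $7K\eta$ of the product of its two marginals.*

By (a), $\sum_a\widehat{(f_a)}_{T,a}$ is conditionally unbiased for the value of a target policy, and its conditional variance is the sum of the per-arm variances. By (c), any confidence interval or test that is valid for fixed designs can be applied to the sealed records. Its error probability grows by at most $7K\eta$, even when arms are tied or nearly tied.

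**Theorem 2 (Regret).** *On every instance with rewards in $[0,1]$, Sealed UCB satisfies the following.*

*(a) (Asymptotic optimality.)*
$$\lim_{T\to\infty}\frac{\mathrm{Reg}(T)}{\ln T}=\sum_{a:\Delta_a>0}\frac{\Delta_a}{\mathrm{KL}_{\inf}(\nu_a,\mu^*)}.$$

*(b) (Worst case.) $\mathrm{Reg}(T)\le12\sqrt{MKT}$ for all $T$.*

*(c) (Finite time.) For $T\ge3$, with the last term omitted when $M=\infty$,*
$$\mathrm{Reg}(T)\lesssim\sum_{a:\Delta_a>0}\frac{\ln T+\eta^{-2}\ln^{24}\frac1{\eta\Delta_a}}{\Delta_a}+\frac{MK}{\Delta_{\min}}.$$

In (c), the parameters $M$ and $\eta$ appear only in terms that do not grow with $T$. Combining the two theorems gives our central statement.

**Corollary 3.** *Let $\varepsilon\in(0,1]$, $M=1+\lceil2/\varepsilon\rceil$ and $\eta\le\varepsilon/80$. Then Sealed UCB is asymptotically optimal, its regret is at most $24\sqrt{KT/\varepsilon}$, and the estimator (2) is $\varepsilon$-efficient at every $T\ge K$. If $\mu_a<\mu^*<1$ and $f$ is bounded, then also*
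$$\limsup_{T\to\infty}\ \mathbb E[N_{T,a}]\cdot\mathbb E(\hat f_{T,a}-P_af)^2\le(1+\varepsilon)\mathrm{Var}_{P_a}(f).$$

**Remark.** With $M=\infty$, the algorithm remains asymptotically optimal and the efficiency loss vanishes as the sample grows. Precisely, $\mathbb E[(\mathrm{VI}-1)_+\mathbf 1\{N_{T,a}\ge n\}]\to0$ as $n\to\infty$, uniformly over $T$, $f$ and the instance (Appendix B.2).

### 4.2 Lower Bounds

Theorems 4 and 5 apply to all algorithms, whether sealed or not. Their hypotheses are needed only on Bernoulli instances with means in $(0,1)$.

**Theorem 4 (Worst-case price).** *Fix $T\ge K$ and $\varepsilon\in(0,1]$. If an algorithm, which may know $T$, admits an $\varepsilon$-efficient estimator of each $\mu_a$, then on some Bernoulli instance*
$$\mathrm{Reg}(T)\ge\tfrac1{600}\big(T\wedge\sqrt{KT/\varepsilon}\big).$$

**Theorem 5 (Price of a sure guarantee).** *Suppose a uniformly good algorithm admits a surely $\varepsilon$-efficient estimator of each $\mu_a$ at every $T\ge K$. Then on every Bernoulli instance with means in $(0,1)$,*
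$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\ln T}\ge\Big(1+\frac1\varepsilon\Big)\sum_{a:\Delta_a>0}\frac{\Delta_a}{\mathsf{kl}(\mu_a,\mu^*)}.$$

Thus the expectation in the definition of efficiency cannot be removed from Corollary 3.

We turn to propensity weighting. Let $p_{t,a}$ be the probability of $I_t=a$ given the past. For bounded predictable baselines $m_t$, the DR estimator is
$$\hat\mu^{\rm DR}_T=\frac1T\sum_{t\le T}\Big(m_t+\frac{\mathbf 1\{I_t=a\}(y_t-m_t)}{p_{t,a}}\Big).$$
IPW is the case $m_t=0$.

**Theorem 6 (Propensity weighting).** *Suppose an anytime algorithm has $\mathbb EN_{T,a}\le C\ln T$ for all large $T$, and $\nu_a$ has variance $\sigma_a^2>0$. Then the IPW estimator does not converge in probability to $\mu_a$. If all $p_{t,a}$ are positive, every DR estimator satisfies $\limsup_T\mathbb E(\hat\mu^{\rm DR}_T-\mu_a)^2\ge\sigma_a^2/(3C)$.*

This agrees with the experiments in [1]. For means $(0.8,0.9)$, the reported mean squared error of IPW under KL-MS is about $0.0075$ at $T=10^3$ and about $0.009$ at $T=10^4$.

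## 5 Proof Sketch of Theorems 1 and 2

The learner and the analyst need information at different scales. To attain the optimal constant, the learner must know a histogram of $n$ rewards up to $o(n)$. The analyst's error comes from fluctuations of order $\sqrt n$. Algorithm 1 withholds a random number of observations that lies between these two scales.

The withheld observations are replaced by ones, so the noise can only raise $U_{t,a}$. It therefore never increases the probability of underestimating the best arm. It delays the rejection of a suboptimal arm by a vanishing fraction of its pulls.

Noise alone would leave a small bias. The hidden index $J$ removes it. The record $Z_J$ is independent of the report, and $w_j/n$ is the posterior probability that $J=j$. Since the noise nearly conceals $J$, these probabilities are nearly uniform. The following lemma makes this precise.

**Lemma 7 (One batch).** *Run Algorithm 1 on $n$ i.i.d. records, with $D$ grid points and noise parameter $q$. Suppose $\gamma:=q\sqrt{Dn}\le1/8$. Let $f$ have mean $0$ and variance $\sigma^2$, and put $W=n^{-1/2}\sum_jw_jf(Z_j)$. Then:*

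*(i) $\mathbb E[W\mid R]=0$;*

*(ii) $\mathbb E\big(\mathbb E[W^2\mid R]-\sigma^2\big)_+\le12\gamma\sigma^2$;*

*(iii) the joint law of the records and $R$ is within total variation distance $4\gamma$ of the product of its marginals.*

Batch $k$ has $\gamma\le\eta/k^2$, so the errors are summable over all batches. This is why Theorem 1 holds however the rule decides when to stop pulling an arm.

## 6 Conclusion

Conditionally unbiased, $\varepsilon$-efficient offline evaluation costs nothing in the leading term of the regret. In the worst case, its minimax regret is $\Theta(T\wedge\sqrt{KT/\varepsilon})$. One anytime algorithm attains both bounds, and it needs no action probabilities.

Several questions remain. The additive term in Theorem 2(c) is large, and our schedule was chosen to keep the proofs short rather than for practical use. We have not established the sub-UCB property or the adaptation to $\mu^*(1-\mu^*)$ that KL-MS enjoys. Our guarantees assume i.i.d. records and a learner that ignores covariates. Extending them to contextual learners and to drifting rewards would be valuable.

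## A Proof of the Regret Bounds (Theorem 2) and Corollary 3

Throughout the appendices, the records and random draws of all batches are generated in advance. Every report is then defined, whether or not the learner reaches it. This appendix uses Lemmas 8–10 of Appendix D.

Put $Y_t=(\mu^*-O_{t,1})_+$, which is zero when $M=\infty$. For finite $M$, Lemma 10 with $h=t/(MK)$ gives
$$
\mathbb P(Y_t\ge z)\le\frac{8(MK)^2}{t^2z^4},\qquad \mathbb EY_t\le\frac94\sqrt{\frac{MK}t}.\tag{3}
$$
Lemma 9 gives
$$
\sum_{t>K}\mathbb P(U_{t,1}<\mu^*)\le\sum_{t\ge3}\frac1{t\ln^2t}<\frac32.\tag{4}
$$
The schedule satisfies $n_1=3$, $n_{k+1}\le2n_k$, $s_{k+1}\le3s_k$ and $s_{k+1}/s_k\to1$.

For $u\in(0,1)$, let $L_a(u)$ count the rounds $t\in(K,T]$ with $I_t=a$ and $U_{t,a}>u$. An arm is pulled at most $n_{k+1}$ times while it has exactly $k$ completed batches. Since $\mathrm{KL}_{\inf}$ is monotone in $u$,
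$$
L_a(u)\le3+\sum_{k\ge1:\,s_k\le T}n_{k+1}\mathbf 1\big\{s_k\mathrm{KL}_{\inf}(\tilde F_{a,k},u)\le\beta(T,k)\big\}.\tag{5}
$$

### A.1 Asymptotic optimality

Fix a suboptimal arm $a$, a level $u\in(\mu_a,\mu^*)$, and $0<d<\mathrm{KL}_{\inf}(\nu_a,u)$. If $I_t=a$ and $B_{t,1}>u$, then $U_{t,a}>u$. Hence
$$N_{T,a}\le1+\sum_{t>K}\mathbf 1\{B_{t,1}\le u\}+L_a(u).$$
The sum has finite expectation by (3) and (4).

By (1), there is $\lambda<1$ such that $\phi=\phi_{\lambda,u}$ has mean $d+2\alpha$ under $\nu_a$, with $\alpha>0$. This function is bounded and Lipschitz on $[0,1]$, with some constant $C_\phi$. Let $y_{a,j}$ be the $j$-th reward of arm $a$. Rounding in batch $i$ moves a reward by at most $1/i$. With $E_k$ as in Lemma 8,
$$s_k\mathrm{KL}_{\inf}(\tilde F_{a,k},u)\ge\sum_{j\le s_k}\phi(y_{a,j})-C_\phi\Big(E_k+\sum_{i\le k}\frac{n_i}i\Big).$$

By Hoeffding's inequality, the first sum is at least $(d+\alpha)s_k$ except with probability $e^{-cs_k}$, for some $c>0$. By Lemma 8, the bracket is at most a deterministic $o(s_k)$ except with probability $6k^2e^{-k}$. For all large $k$, outside these two events,
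$$s_k\mathrm{KL}_{\inf}(\tilde F_{a,k},u)>ds_k+3\ln(1+s_k).$$
The indicator in (5) then vanishes unless $ds_k<\ln(T\ln^2T)$.

We have $\sum_kn_{k+1}(e^{-cs_k}+6k^2e^{-k})<\infty$ and $s_{k+1}/s_k\to1$. It follows that $\limsup_T\mathbb EN_{T,a}/\ln T\le1/d$.

Now let $d\uparrow\mathrm{KL}_{\inf}(\nu_a,u)$ and then $u\uparrow\mu^*$. By (1), $\mathrm{KL}_{\inf}(\nu_a,\cdot)$ is nondecreasing and lower semicontinuous on $[0,1)$, so it is left-continuous there. Taking $\lambda=1/2$ shows that it tends to infinity as $u\uparrow1$. Therefore
$$\limsup_T\frac{\mathbb EN_{T,a}}{\ln T}\le\frac1{\mathrm{KL}_{\inf}(\nu_a,\mu^*)}.\tag{6}$$
Together with the lower bound stated in Section 2, this proves (a). ∎

### A.2 Worst-case regret

We may assume $MK\le T$. Put $z=\sqrt{MK/T}$ and $b_m=\sqrt{2\ln_+(1/(mz^2))/m}$.

At most $MK$ rounds pull an arm that has no open reward yet. In any other round, if the pulled arm $a$ has $m$ open rewards, then $B_{t,1}\le O_{t,a}$ gives
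$$\Delta_a\le Y_t+\mathbf 1\{U_{t,1}<\mu^*\}+z+b_m+(\bar y_{a,m}-\mu_a-z)_+.$$
Each pair $(a,m)$ occurs in at most $M$ rounds. Comparison with integrals and Hoeffding's inequality give
$$\sum_{m\ge1}b_m\le\frac{2\sqrt\pi}z,\qquad\sum_{m\ge1}\mathbb E(\bar y_{a,m}-\mu_a-z)_+\le\sum_{m\ge1}e^{-2mz^2}\sqrt{\frac\pi{8m}}\le\frac\pi{4z}.$$
Using (3), (4) and $4\le MK\le\sqrt{MKT}$, we obtain
$$\mathrm{Reg}(T)\le MK+\tfrac32+\big(\tfrac92+1+2\sqrt\pi+\tfrac\pi4\big)\sqrt{MKT}\le12\sqrt{MKT}.\qquad∎$$

### A.3 Finite-time regret

For a suboptimal arm $a$, take $u_a=\mu^*-\Delta_a/2$. When $s_k\le T$, we have $\beta(T,k)\le6\ln T$.

Suppose that the first $s_k$ rounded rewards of Lemma 8 average at most $\mu_a+\Delta_a/8$, and that $E_k\le s_k\Delta_a/8$. Then $\tilde F_{a,k}$ has mean at most $u_a-\Delta_a/4$. By Pinsker's inequality, $\mathrm{KL}_{\inf}(\tilde F_{a,k},u_a)\ge\Delta_a^2/8$.

For a large enough universal constant $C$, set
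$$s^*=C\Delta_a^{-2}\Big(\ln T+\eta^{-2}\ln^{24}\tfrac1{\eta\Delta_a}\Big).$$
Every $s>s^*$ satisfies $s\Delta_a^2/8>6\ln T$ and $10\eta^{-1}\sqrt s\ln^{12}s\le s\Delta_a/8$. By (5), Lemma 8 and Hoeffding's inequality,
$$\mathbb EL_a(u_a)\le3+3s^*+\sum_kn_{k+1}\big(e^{-s_k\Delta_a^2/32}+6k^2e^{-k}\big)\lesssim s^*.$$
The last step uses $\sum_kn_{k+1}e^{-s_k\Delta_a^2/32}\le2\sum_{s\ge1}e^{-s\Delta_a^2/32}\le64/\Delta_a^2$.

In every remaining round $t>K$ that pulls a suboptimal arm $a$, we have $B_{t,1}\le u_a$. So either $U_{t,1}<\mu^*$ or $\Delta_a\le2Y_t$. With $z=\Delta_{\min}/2$, these rounds cost at most $\frac32+2\sum_t\mathbb E[Y_t\mathbf 1\{Y_t\ge z\}]$. By (3), each summand is at most
$$\frac94\sqrt{\frac{MK}t}\ \wedge\ \frac{32(MK)^2}{3t^2z^3}.$$
Splitting the sum at $t=MK/z^2$ bounds it by $O(MK/z)$. The first $K$ rounds cost $\sum_a\Delta_a$, which is absorbed in the stated bound. ∎

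### A.4 Proof of Corollary 3

The first three claims follow from Theorems 1 and 2, because $M\le4/\varepsilon$ and $\frac1{M-1}+40\eta\le\varepsilon$.

For the last claim, fix $d>\mathrm{KL}_{\inf}(\nu_a,\mu^*)$ and $\alpha\in(0,1)$, and put $n=(1-\alpha)\ln T/d$. Choose $\nu'$ with mean above $\mu^*$ and $\mathrm{KL}(\nu_a,\nu')<d$. After mixing a little of $\nu_a$ into $\nu'$, we may assume that $d\nu_a/d\nu'$ is bounded.

Let $\Lambda_m$ be the log-likelihood ratio of $\nu_a$ to $\nu'$ on the first $m$ rewards of arm $a$. Its increments are bounded above and have mean below $d$. Hence $e^{s(\Lambda_m-dm)}$ is a supermartingale for some $s>0$.

Let $\mathbb P'$ be the law of the run with $\nu_a$ replaced by $\nu'$. Ville's inequality and a change of measure give
$$\mathbb P(N_{T,a}\le n)\le T^{-s\alpha/2}+T^{1-\alpha/2}\,\mathbb P'(N_{T,a}\le n).$$
Under $\mathbb P'$, arm $a$ is the unique best arm. Theorem 2 and Markov's inequality show that $\mathbb P'(N_{T,a}\le n)=O(\ln T/T)$. Thus $\mathbb P(N_{T,a}\le n)=o(1/\ln T)$.

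Since $f$ is bounded and the estimator is $\varepsilon$-efficient,
$$\mathbb E(\hat f_{T,a}-P_af)^2\le(1+\varepsilon)\mathrm{Var}_{P_a}(f)/n+o(1/\ln T).$$
Combine this with (6), and let $\alpha\downarrow0$ and $d\downarrow\mathrm{KL}_{\inf}(\nu_a,\mu^*)$. ∎

## B Full Proof of Theorem 1

### B.1 Proof of Lemma 7

Write $\mathcal Z=(Z_j,x_j)_{j\le n}$ for the i.i.d. pairs of records and rounded rewards. Put $f_j=f(Z_j)$ and $W_0=n^{-1/2}\sum_jf_j$.

**Part (i).** Set $g(-1)=0$. For every integer $r\ge0$,
$$\frac{g(r-1)}{g(r)}=\frac{r}{(r+2)(1-q)}.$$
Let $Q=g^{\otimes D}$. Given $\mathcal Z$ and $J=j$, the vector $(r_c)_c$ therefore has density $\rho_j/(1-q)$ with respect to $Q$. Bayes' rule gives $\mathbb P(J=j\mid\mathcal Z,r)=w_j/n$, and so
$$W=\sqrt n\,\mathbb E[f(Z_J)\mid\mathcal Z,r].$$
The report $R$ is a function of $(\mathcal Z,r)$. It also equals the histogram of $(x_j)_{j\ne J}$ minus $\xi$, so it is independent of $Z_J$. Hence $\mathbb E[W\mid R]=\sqrt n\,\mathbb E[f(Z_J)\mid R]=0$.

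**The weights are nearly uniform.** Let $V=\frac1n\sum_j(\rho_j-\bar\rho)^2$ and $A=\frac1n\sum_j(1-\rho_j)^2$. We claim that $V/\bar\rho\le2A$ whenever $\bar\rho>0$.

- If $\bar\rho\ge1/2$, this follows from $V\le A$.
- If $\bar\rho<1/2$, then $\rho_j\in[0,1]$ gives $V/\bar\rho\le1-\bar\rho\le2(1-\bar\rho)^2\le2A$.

Moreover,
$$\mathbb E_QA=\sum_{r\ge0}\frac{4g(r)}{(r+2)^2}\le2q^3\sum_{r\ge0}(1-q)^r=2q^2.$$
Given $\mathcal Z$ alone, $r$ has density $\bar\rho/(1-q)$ with respect to $Q$. Thus
$$\mathbb E\Big[\frac1n\sum_j(w_j-1)^2\,\Big|\,\mathcal Z\Big]=\frac{\mathbb E_Q[(V/\bar\rho)\mathbf 1\{\bar\rho>0\}]}{1-q}\le8q^2.$$
By Cauchy–Schwarz, $(W-W_0)^2\le\big(\sum_jf_j^2\big)\cdot\frac1n\sum_j(w_j-1)^2$. So $\mathbb E(W-W_0)^2\le8nq^2\sigma^2\le8\gamma^2\sigma^2$, and
$$\mathbb E|W^2-W_0^2|\le(2\sqrt8\,\gamma+8\gamma^2)\sigma^2\le7\gamma\sigma^2.\tag{7}$$

**Part (iii).** Each $\xi_c$ is a sum of three independent geometric variables with success probability $q$. Shifting such a variable by one changes its law by $q$ in total variation. For integer vectors $v$ and $v'$, the laws of $v-\xi$ and $v'-\xi$ are therefore within distance $q\|v-v'\|_1$.

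Let $\tau$ be the total variation distance between the law of $R$ given $\mathcal Z$ and the marginal law of $R$. Let $H'$ be an independent copy of $H$. By convexity and $\mathbb E\|H-\mathbb EH\|_2^2\le n$,
$$\tau\le q\big(\mathbb E[\|H-H'\|_1\mid H]+2\big)\le q\sqrt D\,\|H-\mathbb EH\|_2+3\gamma.\tag{8}$$
Hence $\mathbb E\tau\le4\gamma$, which proves (iii).

**Part (ii).** Write $H-\mathbb EH=\sum_je_j$, where $e_j$ is the centred indicator vector of $x_j$. Then $\|e_j\|_2^2\le2$ and $\mathbb E\|e_j\|_2^2\le1$. In the expansion below, every term in which some index appears only once vanishes, so
$$n\,\mathbb E\big[W_0^2\|H-\mathbb EH\|_2^2\big]=n\,\mathbb E[f_1^2\|e_1\|_2^2]+n(n-1)\big(\sigma^2\mathbb E\|e_1\|_2^2+2\|\mathbb E f_1e_1\|_2^2\big)\le3n^2\sigma^2.$$
By Cauchy–Schwarz, $\mathbb E[W_0^2\|H-\mathbb EH\|_2]\le\sqrt{3n}\,\sigma^2$. Then (8) gives $\mathbb E[W_0^2\tau]\le5\gamma\sigma^2$.

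Let $G$ be the event $\{\mathbb E[W^2\mid R]>\sigma^2\}$, which is determined by $R$. Using $\mathbb EW_0^2=\sigma^2$ and (7),
$$\begin{aligned}\mathbb E\big(\mathbb E[W^2\mid R]-\sigma^2\big)_+&=\mathbb E[(W^2-W_0^2)\mathbf 1_G]+\mathbb E\big[W_0^2\big(\mathbb P(G\mid\mathcal Z)-\mathbb P(G)\big)\big]\\&\le7\gamma\sigma^2+\mathbb E[W_0^2\tau]\le12\gamma\sigma^2.\qquad∎\end{aligned}$$

### B.2 From one batch to the whole log

A *block* consists of the sealed records of one batch of one arm, together with the draws that Algorithm 1 makes for it. The blocks are mutually independent. They are also independent of the open rewards and of the rule's own randomness.

Fix an action sequence $i$ of positive probability. It determines which batches are complete at time $T$. Let $\mathcal G_i$ be generated by the reports of these batches, all open rewards, and the rule's randomness. Because the rule is sealed, $\{\mathbf I_T=i\}\in\mathcal G_i$.

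Given $\mathcal G_i$, the blocks remain independent. A completed block has its conditional law given its own report. Every other block has its original law.

Centre $f$, and write $\sigma^2=\mathrm{Var}_{P_a}(f)$, $N=N_{T,a}$ and $N'=N-\lfloor N/M\rfloor$. Let batch $k$ of arm $a$ have $n_k'$ sealed pulls, report $R_k$, and statistic $W_k$ as in Lemma 7. On $\{\mathbf I_T=i\}$,
$$N'\hat f_{T,a}=\sum_{k\text{ complete}}\sqrt{n_k'}\,W_k+\sum_{\text{sealed, unfinished}}f(Z_t).$$
Given $\mathcal G_i$, the terms are independent and have mean zero by Lemma 7(i). Different arms use different blocks. This proves (a).

Put $\zeta_k=(\mathbb E[W_k^2\mid R_k]/\sigma^2-1)_+$. By Lemma 7(ii), $\mathbb E\zeta_k\le12\eta/k^2$. Given $\mathcal G_i$, the last display has second moment at most $\sigma^2(N'+\sum_{k\text{ complete}}n_k'\zeta_k)$. Therefore
$$\mathrm{VI}\le\frac N{N'}\Big(1+\mathbb E\Big[\sum_{k\ge1}\Big(1\wedge\frac{n_k}{N'}\Big)\zeta_k\,\Big|\,\mathbf I_T\Big]\Big).\tag{9}$$
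Since $N/N'\le1+\frac1{M-1}\le2$, we get
$$\mathbb E(\mathrm{VI}-1)_+\le\frac1{M-1}+24\eta\sum_kk^{-2}\le\frac1{M-1}+40\eta,$$
which is (b).

When $M=\infty$, (9) bounds $\mathbb E[(\mathrm{VI}-1)_+\mathbf 1\{N\ge n\}]$ by $12\eta\sum_kk^{-2}(1\wedge n_k/n)$. This tends to zero as $n\to\infty$, which proves the remark in Section 4.1.

For (c), sum Lemma 7(iii) over all blocks. The joint law of all sealed records and all reports is within $4K\eta\sum_kk^{-2}\le7K\eta$ of the product law. The actions are a function of the reports and of variables independent of the blocks. Applying this function cannot increase the distance. ∎

## C Proofs of the Lower Bounds

### C.1 A curvature inequality

Fix an arm $a$ of a Bernoulli instance. Vary only its natural parameter $\theta\in\mathbb R$, so that $\mu_a=\psi'(\theta)$ with $\psi(\theta)=\ln(1+e^\theta)$. Let $N=N_{T,a}$, and let $S$ be the total reward from arm $a$. The law of the log, including all internal randomness, has density $\exp(\theta S-N(\psi(\theta)-\psi(0)))$ relative to its law at $\theta=0$.

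For a possible action sequence $i$, put $\ell_i(\theta)=\ln\mathbb P_\theta(\mathbf I_T=i)$. Given $\mathbf I_T=i$, the count $N$ is fixed and the log follows an exponential family with the bounded statistic $S$. Hence
$$\ell_i''=\mathrm{Var}_\theta(S\mid i)-N\psi''.$$
If $\hat\mu$ is conditionally unbiased, differentiating $\mathbb E_\theta[\hat\mu\mid i]=\psi'$ gives $\mathrm{Cov}_\theta(\hat\mu,S\mid i)=\psi''$. By Cauchy–Schwarz, $\mathrm{Var}_\theta(S\mid i)\ge N\psi''/\mathrm{VI}$. Thus
$$\ell_i''(\theta)\ge-N\psi''(\theta)\Big(1-\frac1{\mathrm{VI}}\Big).\tag{10}$$

### C.2 Proof of Theorem 4

Start with all means equal to $1/2$, and choose an arm $a$ with $\mathbb E_0N\le T/K$. Put $n=3T/(2K)$ and $F(\theta)=\mathbb P_\theta(N>n)$. By Markov's inequality, $F(0)\le2/3$.

We have $\psi''\le1/4$ and $1-1/\mathrm{VI}\le(\mathrm{VI}-1)_+$. So (10) gives, for all real $\theta$,
$$F''(\theta)=-\sum_{i:\,N\le n}e^{\ell_i}\big(\ell_i''+\ell_i'^2\big)\le\frac{n\varepsilon}4=:\kappa.$$
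Thus $0\le F(\theta)\le F(0)+F'(0)\theta+\kappa\theta^2/2$ on all of $\mathbb R$. This forces $F'(0)^2\le2\kappa F(0)$, and hence
$$F(\theta)\le\big(\sqrt{F(0)}+|\theta|\sqrt{\kappa/2}\big)^2.$$

Take $\theta=\frac15\big(1\wedge\sqrt{K/(\varepsilon T)}\big)$. Then $\theta\sqrt{\kappa/2}\le\sqrt3/20$, so $F(\theta)\le5/6$. In this instance, every other arm has gap $\psi'(\theta)-1/2\ge\theta/5$. With probability at least $1/6$, those arms receive at least $T-n\ge T/4$ pulls. The regret is therefore at least $\theta T/120$. ∎

### C.3 Proof of Theorem 5

Let $a$ be suboptimal, with parameter $\theta$. Let $\theta'$ correspond to a mean $\mu'\in(\mu^*,1)$, and put $\varepsilon'=\varepsilon/(1+\varepsilon)$. By (10), the function $\ell_i+\varepsilon'N\psi$ is convex for every $i$. Therefore
$$\ell_i(\theta)-\ell_i(\theta')\le-\ell_i'(\theta)(\theta'-\theta)+\varepsilon'N\,\mathsf{kl}(\mu_a,\mu').$$
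Average over $i$ under $\mathbb P_\theta$. The left side becomes the KL divergence between the two laws of $\mathbf I_T$, and the score $\ell_i'(\theta)$ has mean zero. The data processing inequality applied to $N/T$, as in [11], now gives
$$\varepsilon'\,\mathbb E_\theta[N]\,\mathsf{kl}(\mu_a,\mu')\ge\mathsf{kl}\Big(\frac{\mathbb E_\theta N}T,\frac{\mathbb E_{\theta'}N}T\Big)\ge\Big(1-\frac{\mathbb E_\theta N}T\Big)\ln\frac T{T-\mathbb E_{\theta'}N}-\ln2.$$
Since the algorithm is uniformly good, the right side is at least $(1-o(1))\ln T$. Let $\mu'\downarrow\mu^*$ and sum over the suboptimal arms. ∎

### C.4 Proof of Theorem 6

Let $b=e^{1/(2C)}$ and $T_j=\lceil b^j\rceil$. If the IPW estimator $\hat\mu_T$ converged in probability to $\mu_a>0$, then
$$\frac{T_{j+1}\hat\mu_{T_{j+1}}-T_j\hat\mu_{T_j}}{T_j}\to(b-1)\mu_a>0\quad\text{in probability}.$$
The left side is zero unless arm $a$ is pulled in $(T_j,T_{j+1}]$. Such a pull would therefore occur with probability tending to one. This gives $\mathbb EN_{T_j,a}\ge(1-o(1))j=(2-o(1))C\ln T_j$, a contradiction.

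Now suppose that all $p_{t,a}$ are positive. The summands of the DR estimator, minus $\mu_a$, are martingale differences with conditional variance at least $\sigma_a^2/p_{t,a}$. For $T=2^j$, Jensen's inequality gives
$$\mathbb E(\hat\mu^{\rm DR}_T-\mu_a)^2\ge\frac{\sigma_a^2}{T^2}\sum_{T/2<t\le T}\mathbb E\frac1{p_{t,a}}\ge\frac{\sigma_a^2}{4\,\mathbb E[N_{T,a}-N_{T/2,a}]}.$$
Along these horizons, the expectation in the denominator has limit inferior at most $C\ln2$. Finally, $4\ln2<3$. ∎

## D Auxiliary Lemmas

For a fixed arm, let $x_j$ be the rounded reward of its $j$-th pull, with open rewards left unrounded. These variables are independent, lie in $[0,1]$, and have the arm's mean.

**Lemma 8 (Proxy error).** *The proxies can be indexed so that $\tilde x_j\ge x_j$ for all $j$. Moreover, $E_k:=\sum_{j\le s_k}(\tilde x_j-x_j)$ satisfies*
$$\mathbb P\big(E_k>10\eta^{-1}\sqrt{s_k}\,\ln^{12}s_k\big)\le6k^2e^{-k}.$$

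*Proof.* In each batch, the proxies arise by replacing $r_c\wedge H_c$ copies of each grid point $c$ by 1. So $E_k$ is at most $k$ plus a sum of at most $6k^2$ geometric variables, each with success probability at least $q_k$.

Each of these exceeds $k/q_k$ with probability at most $e^{-k}$. If none does, then $E_k\le7k^3/q_k\le10\eta^{-1}k^6\sqrt{s_k}$. The claim follows from $k\le\ln^2s_k$. ∎

**Lemma 9 (Optimism).** *For $t>K$, $\mathbb P(U_{t,1}<\mu^*)\le1/(t\ln^2t)$.*

*Proof.* If $\mu^*=1$, all proxies of arm 1 equal 1, and $U_{t,1}=1$. Otherwise we use Cover's mixture argument [28]. For $s=s_k$ and the rounded rewards of arm 1, let
$$\Pi(\lambda)=\prod_{j\le s}\Big(1-\lambda+\lambda\frac{1-x_j}{1-\mu^*}\Big),\qquad\lambda\in[0,1].$$
Then $\mathbb E\Pi(\lambda)=1$. The function $\Pi^{1/s}$ is concave and nonnegative, so it lies above the tent function with the same peak. Hence $\max\Pi\le(s+1)\int_0^1\Pi$.

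By (1) and $\tilde x_j\ge x_j$, it follows that $\mathbb E\exp\big(s_k\mathrm{KL}_{\inf}(\tilde F_{1,k},\mu^*)\big)\le s_k+1$. Markov's inequality and a union bound give
$$\mathbb P(U_{t,1}<\mu^*)\le\sum_k(s_k+1)e^{-\beta(t,k)}=\frac1{t\ln^2t}\sum_k\frac1{(1+s_k)^2}\le\frac1{t\ln^2t}.\qquad∎$$

**Lemma 10 (Peeling).** *Let $\bar y_m$ be the running means of i.i.d. variables in $[0,1]$ with mean $\mu$. For $h>0$, put $Y=\sup_{m\ge1}\big(\mu-\bar y_m-\sqrt{2\ln_+(h/m)/m}\big)_+$. Then $\mathbb P(Y\ge z)\le8/(h^2z^4)$ for $z>0$, and $\mathbb EY\le\frac94h^{-1/2}$.*

*Proof.* If $Y>z$, then some $j\ge0$ and $m\in[2^j,2^{j+1})$ satisfy
$$m(\mu-\bar y_m)\ge2^jz+\sqrt{2^{j+1}\ln_+(h/2^{j+1})}.$$
By Hoeffding's maximal inequality, for a given $j$ this has probability at most $(2^{j+1}/h)^2e^{-2^jz^2}$.

Put $v_j=2^jz^2$. Bounding a unimodal sum by its integral plus its maximum gives $\sum_jv_j^2e^{-v_j}\le1/\ln2+4e^{-2}<2$. So $\mathbb P(Y>z)\le8/(h^2z^4)$, and continuity of this bound gives the same for $\mathbb P(Y\ge z)$. Integrating $1\wedge8/(h^2z^4)$ over $z>0$ yields $\frac43\,8^{1/4}h^{-1/2}\le\frac94h^{-1/2}$. ∎
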